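# Saturation of Gaussian-Mixture Likelihood Deconvolution under Laplace Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density observed through additive error can be estimated by fitting a finite Gaussian mixture, with a floor on the component scales, by penalized convolution likelihood. Di Marzio, Fensore, Passamonti and Pulcini (2026) showed that this estimator and its posterior reconstruction attain the classical ordinary-smooth exponent under an approximation assumption. We determine when that exponent is attained over a whole Sobolev ball. The setting is Laplace error, compactly supported densities, $L^2$ loss, and exact maximization with the iterated-log BIC penalty. For smoothness $1/2<s\le5/2$, the assumption always holds and both estimators are minimax up to logarithms. For $s>5/2$ and a sufficiently large ball, both lose a power of the sample size under every floor, even a data-dependent one. At an infinitely differentiable density with a nondegenerate zero, the best floor gives error exactly $n^{-5/18+o_p(1)}$.

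## 1. Introduction

Suppose that a variable with unknown density $f_0$ is recorded with error, so that the data are

$$Y_i=X_i+\varepsilon_i,\qquad i=1,\dots,n.$$

All variables on the right are independent, and the errors have the Laplace density $f_\varepsilon(y)=e^{-|y|}/2$. A latent density $f$ induces the observed density $g_f=f*f_\varepsilon$, and recovering $f$ multiplies frequency $t$ by $1+t^2$. Over a Sobolev ball of order $s$, the minimax $L^2$ rate is $n^{-s/(2s+5)}$, attained by Fourier methods (Fan, 1991; Meister, 2009).

Likelihood methods have the advantage of returning a probability density. Di Marzio et al. (2026), hereafter DFPP, maximize a penalized likelihood over Gaussian mixtures whose standard deviations are at least $h$. They then average the fitted conditional densities. With $h=n^{-1/(2s+5)}$ they obtain the exponent $s/(2s+5)$, provided that the sieve approximates the observed density to order $h^{s+2}$. They verify this assumption for densities that are themselves Gaussian convolutions, and such densities are analytic and strictly positive.

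Other high-order results for positive Gaussian mixtures also restrict how the density approaches zero. For direct observations, Kruijer et al. (2010) and Maugis-Rabusseau and Michel (2013) assume smoothness of the log-density, and Shen et al. (2013) bound derivatives relative to the density. The closest result under Laplace error is the approximation used by Rousseau and Scricciolo (2024) for Bayesian deconvolution. It allows Sobolev smoothness, together with an integrability condition on the relative oscillation of the density. Kim and Sen (2026) study a scale floor for location mixtures under Gaussian error. None of these results decides whether the DFPP estimators are minimax under smoothness alone.

Our first contribution is an approximation theorem for every compactly supported density of Sobolev order $s>1/2$, with no condition on its zeros. It treats the number of components and the floor separately. For $s\le5/2$ it verifies the DFPP assumption on the whole ball.

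Our second contribution is that $5/2$ is the exact limit of the method. A large floor cannot reproduce a double zero. A small floor lets the maximizer shrink many components into spikes. For $s>5/2$ no floor avoids both effects. We also show that order selection by itself limits the exponent to $5/18$, and that this value is attained for infinitely differentiable densities. For finite $s>5/2$ our bounds on the best exponent do not coincide, although both lie in $(1/4,5/18]$.

Several ideas are borrowed. Clustering scales geometrically at a singular point goes back to Newman (1964), and Hangelbroek and Ron (2010) use variable scales for signed Gaussian sums. Lindsay (1983) and Polyanskiy and Wu (2020) deduce the structure of a mixture estimator from its optimality conditions. Our likelihood inequality is a standard covering bound of the type in Wong and Shen (1995).

Section 2 defines the estimators. Section 3 gives the approximation theorem and the upper bounds, and Section 4 gives the lower bounds. Section 5 lists open problems. All proofs are in the Supplementary Material that follows.

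## 2. Likelihood estimation with a scale floor

For $s>1/2$, let $\mathcal S_s$ be the set of densities that vanish outside $[-1,1]$ and have $H^s(\mathbb R)$ norm at most $R$. Put

$$\bar s=\min(s,5/2),\qquad \delta_n=n^{-1/(2s+5)}.$$

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and fix $\bar\sigma<\infty$. For $0<h\le\bar\sigma$, the sieve consists of the mixtures $\sum_{k=1}^K\pi_k\phi_{\sigma_k}(\cdot-\mu_k)$ with

$$K\le K_n,\qquad \pi_k\ge\pi_{\min,n},\qquad |\mu_k|\le M_n,\qquad h\le\sigma_k\le\bar\sigma.$$

The direct estimator $\widehat f_h$ is any global maximizer of $\ell_n(f)-\lambda_nK$, where $\ell_n(f)=\sum_i\log g_f(Y_i)$. Let $\mathbb P_n$ and $\mathbb P_0$ be the empirical and true laws of $Y$. The posterior reconstruction is

$$\widehat f_{\mathrm{post},h}=\widehat f_h\,D_{\widehat f_h},\qquad D_f(x)=\mathbb P_n\frac{f_\varepsilon(Y-x)}{g_f(Y)}.$$

The symbol $\widetilde f_h$ stands for either estimator.

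**Assumption 1 (Sieve calibration).** For fixed $c,C>0$ and all large $n$,
$$K_n\ge c/\delta_n,\qquad 3\le M_n\le C\log n,\qquad \pi_{\min,n}\le1/n,\qquad \lambda_n\le(\log n)^2.$$
Moreover, $\lambda_n/\log n\to\infty$.

The Laplace calibration of DFPP satisfies this assumption, since their penalty eventually has $\lambda_n=\frac32\log n\,\log\log\log n$. The floor is left free.

We write $g_0=g_{f_0}$, $d_{\mathrm H}^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ and $\chi^2(g,g')=\int(g-g')^2/g'$. Under Laplace error,

$$g_f-g_f''=f,\qquad |(\log g_f)'|\le1,\qquad |(\log D_f)'|\le1,\qquad \|g_f-g_0\|_2^2\le2d_{\mathrm H}^2(g_f,g_0).\tag{1}$$

## 3. Growing-sieve theory over Sobolev balls

### 3.1. Observed-domain approximation

**Theorem 1 (Approximation without conditions on zeros).** *Let $s>1/2$ and $b=\log(1/h)$. Suppose that $h$ is sufficiently small, $h\le r\le b^{-3}$ and $0\le\pi_{\min}\le r^2$. For every $f_0\in\mathcal S_s$ there is a Gaussian mixture $f^\circ$ with at most $Cb^C/r$ components, locations in $[-3,3]$, scales in $[h,\bar\sigma]$ and weights at least $\pi_{\min}$, such that*

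$$\chi^2(g_0,g_{f^\circ})^{1/2}\le Cb^C\bigl(r^{s+2}+h^{\bar s+2}+\pi_{\min}/r\bigr).$$

*The constant $C$ depends only on $s$, $R$ and $\bar\sigma$.*

*Proof.* See Section A.1 of the Supplementary Material.

Both observed densities are of order $e^{-|y|}$. The chi-square divergence therefore controls the Kullback–Leibler divergence and the second moment of the log-ratio. Taking $r=h$ verifies the DFPP assumption throughout $\mathcal S_s$ for $s\le5/2$, with a suitable logarithmic factor in their bound on the mixture order.

### 3.2. Rates for the two estimators

**Theorem 2 (Upper bounds).** *Let $s>1/2$, let Assumption 1 hold, and let $h=h_n$ be deterministic with $n^{-1}\le h\le n^{-c}$ for some $c>0$. Uniformly over $f_0\in\mathcal S_s$, with probability tending to one,*

$$d_{\mathrm H}(g_{\widehat f_h},g_0)\le(\log n)^C\bigl(h^{\bar s+2}+\delta_n^{s+2}\bigr),\qquad
\|\widetilde f_h-f_0\|_2\le(\log n)^C\bigl(h^{\bar s}+h^{-2}\delta_n^{s+2}\bigr).$$

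*Proof.* See Section A.2 of the Supplementary Material.

The DFPP floor $h=\delta_n$ gives the exponent $\bar s/(2s+5)$, which is minimax for $s\le5/2$. For $s>5/2$, the smaller floor $h=\delta_n^{2(s+2)/9}$ gives the better exponent $5(s+2)/\{9(2s+5)\}$.

## 4. Lower bounds under every scale floor

### 4.1. Densities with a double zero

**Theorem 3 (Exact exponent at a double zero).** *Let $f_0\in C^\infty(\mathbb R)$ be a density vanishing outside $[-1,1]$, with $f_0(x_0)=0<f_0''(x_0)$ at some point $x_0$.*

*(i) There is $c>0$ such that $\|\widetilde f_h-f_0\|_2\ge ch^{5/2}$ for every floor and every sample. For small $h$, every Gaussian mixture $f$ with floor $h$ has $d_{\mathrm H}(g_f,g_0)\ge ch^{9/2}/\log^2(1/h)$.*

*(ii) Let Assumption 1 hold for some $s$. For every $\epsilon>0$, with probability tending to one,*

$$n^{-5/18-\epsilon}\le\inf_{0<h\le\bar\sigma}\|\widetilde f_h-f_0\|_2\le\|\widetilde f_{n^{-1/9}}-f_0\|_2\le n^{-5/18+\epsilon}.$$

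*Proof.* See Section A.3 of the Supplementary Material.

By (i), the DFPP assumption fails at such a density for every $s>5/2$. Their floor then has the exact exponent $5/(4s+10)$, which decreases as the assumed smoothness grows.

Part (ii) has a different cause. Reproducing a double zero requires components at a whole range of scales. Those finer than about $n^{-1/9}$ gain less likelihood than their penalty, so they are not selected.

### 4.2. The smoothness threshold

Theorem 3 rules out minimaxity only for $s>25/8$. The next result covers all $s>5/2$.

**Theorem 4 (Polynomial loss above $5/2$).** *Let $s>5/2$, let $R$ be sufficiently large, and let Assumption 1 hold. There are densities $f_{0,n}\in\mathcal S_s$ such that, for every $\epsilon>0$, with probability tending to one under $f_{0,n}$,*

$$\inf_{0<h\le\bar\sigma}\|\widetilde f_h-f_{0,n}\|_2\ge n^{-\frac{5(2s+1)}{12(2s+5)}-\epsilon}.$$

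*Proof.* See Section A.4 of the Supplementary Material.

The density $f_{0,n}$ has one double zero and many small peaks, each surrounded by dips. Fitting a dip requires more components than the penalty allows, so a large residual remains under most peaks. This residual and the roughness of the empirical likelihood force a narrow component there whenever the floor permits one.

Let $\rho(s)$ be the supremum of the exponents $\rho$ for which some floor $\widehat h_n$, possibly data-dependent, satisfies
$$\sup_{f_0\in\mathcal S_s}\Pr\bigl(\|\widetilde f_{\widehat h_n}-f_0\|_2>n^{-\rho}\bigr)\to0.$$

**Corollary 1 (Best attainable exponent).** *Let Assumption 1 hold and let $R$ be sufficiently large. For either estimator, $\rho(s)=s/(2s+5)$ if $1/2<s\le5/2$. If $s>5/2$,*

$$\frac{5(s+2)}{9(2s+5)}\le\rho(s)\le\min\left\{\frac{5(2s+1)}{12(2s+5)},\frac5{18}\right\}<\frac{s}{2s+5}.$$

*Proof.* Combine Theorems 2–4 with the classical minimax lower bound. ∎

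**Table 1.** Exponents of the $L^2$ rate, rounded to three decimals.

| $s$ | 2 | 5/2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Minimax | .222 | .250 | .273 | .308 | .400 | .500 |
| DFPP floor | .222 | .250 | .227 | .192 | .100 | 0 |
| Best floor | .222 | .250 | .253–.265 | .256–.278 | .267–.278 | .278 |

**Remark 1.** The loss arises from reporting the fitted mixture itself. For $s>5/2$, take $h=n^{-1/9}$ and remove from $\widehat f_h$ all frequencies above $1/\delta_n$. The first bound of Theorem 2 and Plancherel's identity give the minimax rate up to logarithms. The result need not be nonnegative.

## 5. Extensions and open problems

Under Laplace error, the two estimators can be tuned to the minimax exponent over large compactly supported Sobolev balls of order $s>1/2$ exactly when $s\le5/2$. The value of $\rho(s)$ for finite $s>5/2$ remains open.

The proofs use $\lambda_n/\log n\to\infty$, so they do not cover the ordinary BIC. The lower bounds in Theorems 3(ii) and 4 use exact optimality and say nothing about early-stopped EM. Other losses and other ordinary-smooth errors are also left open.

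# Supplementary Material

## A. Proofs of the main results

We write $x\lesssim y$ if $x\le y$ up to a constant and a power of a logarithm. A quantity is *negligible* if it is smaller than every power of the small parameter. That parameter is $h$ in Section A.1 and Lemmas S2–S3, and $1/n$ elsewhere. Lemmas S1–S6 are proved in Section B.

If $m$ has zero mass, zero first moment and Gaussian tails, its *potential* is $\Psi(x)=\int(x-y)_+m(y)\,dy$. The potential vanishes outside any interval containing the support of $m$. By (1) and Young's inequality,

$$f_\varepsilon*m=f_\varepsilon*\Psi-\Psi,\qquad \int(f_\varepsilon*m)^2e^{|y|}dy\le C\int\Psi^2e^{|y|}dy.\tag{2}$$

For a fit $\widehat f$, write $\widehat g=g_{\widehat f}$ and $D=D_{\widehat f}$. We shall use the identity

$$J(\xi):=\mathbb P_n\frac{\xi-f_\varepsilon*\xi}{\widehat g}
=(\mathbb P_n-\mathbb P_0)\frac{\xi}{\widehat g}+\int\xi\,\frac{g_0-\widehat g}{\widehat g}-\int\xi\,(D-1).\tag{3}$$

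When $\|\widehat g-g_0\|_1$ is small, (1) also gives $\widehat g(y)\ge ce^{-|y|}$.

### A.1. Proof of Theorem 1

It suffices to obtain the floor $ch/b$ for $h\le r\le1/b$, and then to replace $(h,r)$ by $(hb^2,rb^2)$.

*Step 1: local polynomials.* Put $x_j=jr/b^2$, $I_j=[x_j-2r,x_j+2r]$ and

$$\gamma_j=(r/b^2)\,\phi_{r/b}(\cdot-x_j),\qquad \bar\gamma_j=\gamma_j\mathbf 1\{|x-x_j|\le r\}.$$

By Poisson summation, $\sum_j\bar\gamma_j-1$ is uniformly negligible. Retain the $O(b^2/r)$ indices for which $f_0\bar\gamma_j\ne0$.

Let $F$ be the part of $f_0$ with frequencies $|t|\le1/r$. Fix an integer $q>\max(s,3)$ and set

$$\epsilon_j=\sup_{I_j}|f_0-F|+(2r)^q\sup_{I_j}|F^{(q)}|,\qquad e_j=\epsilon_j+\sum_{i=3}^qr^i\sup_{I_j}|F^{(i)}|.$$

Let $P_j$ be $\epsilon_j$ plus the Taylor polynomial of $F$ at $x_j$ of degree $q-1$. Then $f_0\le P_j\le f_0+2\epsilon_j$ on $I_j$. Write $\|P_j\|=\sup_{I_j}P_j$, which is bounded because $s>1/2$.

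*Step 2: factorization.* Use the variable $u=(x-x_j)/r$. Real roots of $P_j$ in $(-2,2)$ have even multiplicity. On $[-1,1]$, therefore, $P_j$ is a positive multiple of a product of factors $|u-a|$ with $|a|\ge2$ and factors $(u-\alpha)^2+\beta^2$ with $\beta\ge0$.

Call a quadratic factor *near* if $|\alpha|<2$ and $\beta<4$. Since

$$(u-\alpha)^2+\beta^2=\tfrac12(u-\alpha-\beta)^2+\tfrac12(u-\alpha+\beta)^2,$$

every other factor is a nonnegative combination of a constant and at most two terms $|u/a-1|^m$, with $|a|\ge2$ and $m\in\{1,2\}$.

Apply Lemma S2 with $\eta=h/r$. Replace each $|u/a-1|^m$ by $\omega_m(u/a-1)$, which changes nothing on $[-1,1]$. In each near factor, replace $(u-\alpha)^2$ by $\omega_2(u-\alpha)$. Call the product $\widetilde P_j$. Products of Gaussian functions are Gaussian, and their precisions add. Hence $\widetilde P_j\bar\gamma_j$ is within negligible $L^1$ distance of a positive combination of $\lesssim1$ Gaussians with scales in $[ch/b,r/b]$.

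On $[-1,1]$ we have $0\le P_j-\widetilde P_j\le C\|P_j\|\eta^2$. This uses the fact that, in bounded degree, the product of the sup norms of the factors is at most a constant times the sup norm of the product. The difference vanishes unless $|u-\alpha|\le\eta$ for some near factor.

Split $(P_j-\widetilde P_j)\bar\gamma_j$ into at most $q$ nonnegative pieces, each supported in an $x$-interval of length $2h$. Replace each piece by a Gaussian of scale $h/b$, truncated at distance $h$ from its center, with the same mass and mean. Adding these to $\widetilde P_j\bar\gamma_j$ gives a function $m_j$. Each piece has mass at most $C\|P_j\|\eta^2h$. The potential of $m_j-P_j\bar\gamma_j$ thus has squared $L^2$ norm at most

$$C\|P_j\|^2h^9r^{-4}\,\mathbf 1\{j\in\mathcal N\},\tag{4}$$

where $\mathcal N$ is the set of indices with a near factor.

*Step 3: summation over near factors.* For $j\in\mathcal N$, the polynomial $P_j$ has two roots, counted with multiplicity, in the disc $|u|\le5$. By Hurwitz's theorem, normalized polynomials of this kind cannot converge to an affine function. Compactness then gives

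$$\|P_j\|\le Cr^2\sup_{I_j}|P_j''|\le C\{r^2|F''(x_j)|+e_j\}.$$

If $r^2|F''(x_j)|\ge e_j$, this implies $|F(x_j)|\le Cr^2|F''(x_j)|$. Otherwise $\|P_j\|\le Ce_j$. Lemma S3 bounds both cases and yields $\sum_{j\in\mathcal N}r\|P_j\|^2\lesssim r^{2\bar s}$. The sum of (4) is therefore $\lesssim h^9r^{2\bar s-5}\le h^{2\bar s+4}$.

*Step 4: mass and mean.* Choose $a_j\le1$ and $|t_j|\le2r$ so that $a_jm_j(\cdot-t_j)$ has the mass and mean of $f_0\bar\gamma_j$. Since $\int(P_j-f_0)\bar\gamma_j\le4\epsilon_jr$,

$$(1-a_j)\int P_j\bar\gamma_j\le4\epsilon_jr,\qquad |t_j|\int f_0\bar\gamma_j\le8\epsilon_jr^2.$$

The potential of $a_j(P_j\bar\gamma_j)(\cdot-t_j)-f_0\bar\gamma_j$ is thus bounded by $C\epsilon_jr^2$ and is supported within $3r$ of $x_j$.

Put $m=\sum_ja_jm_j(\cdot-t_j)$. Each point meets $O(b^2)$ of the supports. By Step 3 and Lemma S3(a), the potential of $m-f_0\sum_j\bar\gamma_j$ has $L^2$ norm $\lesssim r^{s+2}+h^{\bar s+2}$. It is supported in $[-2,2]$, so (2) gives the same bound for $\{\int(g_m-g_0)^2e^{|y|}\}^{1/2}$.

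Finally, $m$ is within negligible $L^1$ distance of a positive combination of $K\lesssim1/r$ Gaussians. Those centered outside $[-3,3]$ have negligible weight. Delete them and normalize. All observed densities involved are of order $e^{-|y|}$, so the chi-square cost is negligible. Replacing each weight $\pi_k$ by $(1-K\pi_{\min})\pi_k+\pi_{\min}$ multiplies the observed density by $1+O(K\pi_{\min})$. ∎

### A.2. Proof of Theorem 2

Apply Theorem 1 with $\pi_{\min}=1/n$ and $r=\max\{h,\delta_n(\log n)^C\}$, where $C$ is large enough that the order is at most $K_n$. Since $1/(n\delta_n)=\delta_n^{2s+4}$, Lemma S1(b) gives the Hellinger bound.

The characteristic function of a mixture $f$ with floor $h$ is bounded by $e^{-h^2t^2/2}$. Splitting the frequencies at $T=h^{-1}\log(1/h)$, as in DFPP, gives

$$\|f-f_0\|_2\le CT^2\|g_f-g_0\|_2+Ch^s.\tag{5}$$

This proves the bound for $\widehat f_h$. Comparing each component with its convolution shows that $\widehat f_h/\widehat g\le Ch^{-1}e^{-(|x|-M_n)_+}$. By Lemma S1(c),

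$$\|\widehat f_{\mathrm{post},h}-\widehat f_h\|_2\lesssim h^{-1}\{d_{\mathrm H}(\widehat g,g_0)+n^{-1/2}\},$$

which is within the stated bound. ∎

### A.3. Proof of Theorem 3

Measure locations from $x_0$, and let $I$ be the translate of $[-1,1]$.

(i) For $r\le h$, a mixture with floor $h$ has the form $f=\phi_r*Q$. Then $e^{x^2/(2r^2)}f(x)$ is log-convex, so

$$f(x)^2\le e\,f(x-r)f(x+r).\tag{6}$$

By (1), $fD_f$ satisfies the same inequality with $e^{1+2r}\le4$ in place of $e$, when $r$ is small. By Cauchy–Schwarz, both functions satisfy the hypothesis of Lemma S4 with $r=\min(h,r_0)$. This proves the first claim. The second follows from (5) with $s=3$.

(ii) The upper bound is Theorem 2 with $s$ large. For the lower bound, fix a small $\epsilon>0$ and put $r_n=n^{-1/9-\epsilon}$. Part (i) covers all $h\ge r_n$.

Apply Theorem 1 with floor $r_n$, with $r=n^{-\epsilon}$, and with $s$ large. By Lemma S1, with probability tending to one and for all $h\le r_n$,

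$$d_{\mathrm H}(\widehat g,g_0)\le n^{-1/2+\epsilon},\qquad |D(x)-1|\le Ce^{|x|}n^{-1/2+\epsilon}.\tag{7}$$

Let $B=\log n$, and call $\max(|\mu_k|,\sigma_k)$ the *size* of a component. Suppose that no size lies in $[r/B,rB]$, where $r$ is $r_n/B$ or $r_n/B^4$. Then the components with scale below $r$ put negligible mass on $[0.9r,1.1r]$, and the sum of the others satisfies (6). Lemma S4 gives $\|\widehat f_h-f_0\|_{L^2(I)}\ge cr^{5/2}$.

Now assume that $\|\widehat f_h-f_0\|_{L^2(I)}<c(r_n/B^4)^{5/2}$. The two size ranges are disjoint, so there are two components of size at most $r_n$. Their weights are $O(r_n^3)$, because $\widehat f_h$ has mass $O(r_n^3)$ on $[-2r_n,2r_n]$.

Merge them into one component with the same total weight and mean, and with scale $r_n$. The new mixture is admissible. The potential $\Psi$ of the change satisfies

$$|\Psi(x)|+r_n|\Psi'(x)|\le Cr_n^4e^{-|x|/r_n}.$$

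By (2), the relative change in $\widehat g$ is at most $v(y)=C(r_n^5+r_n^4e^{-|y|/(2r_n)})$. The log-likelihood therefore falls by at most $n|J(\Psi)|+n\mathbb P_nv^2$. The second term is $O_p(nr_n^9)=o_p(1)$.

By (7), the last two terms of (3) are $O(r_n^{9/2}n^{-1/2+\epsilon})$. Let $a(x)$ be the $(\mathbb P_n-\mathbb P_0)$-measure of the interval between $0$ and $x$. Integration by parts bounds the first term of (3) by

$$Cr_n^3\int e^{-|x|/(2r_n)}|a(x)|\,dx=O_p(r_n^{9/2}n^{-1/2}).$$

These bounds do not depend on $h$, and they give $n|J(\Psi)|=o_p(1)$. Merging saves $\lambda_n$ in the penalty, which contradicts optimality.

Hence $\|\widehat f_h-f_0\|_{L^2(I)}\ge n^{-5/18-3\epsilon}$. By (7), multiplying by $D$ preserves this bound up to a constant. Since $\epsilon$ is arbitrary, (ii) follows. ∎

### A.4. Proof of Theorem 4

*Step 1: construction.* Fix a $C^\infty$ density $f_b$ supported in $[-1,1]$ that has a nondegenerate zero at $-1/2$ and equals a positive constant on $[0,1/2]$. Let $R>\|f_b\|_{H^s}$. For a small constant $\kappa>0$, chosen in Step 3, set

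$$\delta=\delta_n,\quad h_*=\delta^{(2s+1)/6},\quad \bar h=h_*/\delta,\quad A^2=\lambda_n/\kappa,\quad w=A\delta^{s+1},$$

$$p=\log\log n,\quad d=p^7,\quad K_*=\lceil d^3\rceil,\quad \Lambda=(\log n)^{4K_*+8},\quad N=\lfloor1/(8\Lambda\delta)\rfloor.$$

Then $nw^2\delta^3=A^2$, and $\bar h$ is a negative power of $n$ because $s>5/2$. Also $\Lambda=n^{o(1)}$, and $\Lambda$ exceeds every power of $\log n$.

The *sites* are $x_j=3j\Lambda\delta$ for $1\le j\le N$. At site $j$ we use the coordinate $u=(x-x_j)/\delta$. The windows $|u|\le\Lambda$ are disjoint and lie in $[0,1/2]$. For a function $m$ of $u$, let
$$[m](x)=(w/\delta)\sum_jm\{(x-x_j)/\delta\}.$$

We need three smooth functions:

- $\zeta$ is a symmetric density supported in $[-1,1]$, and $\zeta_a=\zeta(\cdot/a)/a$.
- $\widetilde\phi$ is $\phi_1$, cut off smoothly and symmetrically between $\log n$ and $2\log n$ and normalized.
- $W\ge0$ is supported in $[-2,2]$ and equals $u^2/2$ on $[-1,1]$.

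Define $V=d\,\delta^2[W'']$ and

$$\gamma=\phi_{\bar h}+\phi_1(\cdot-p),\qquad \gamma_0=\zeta_{1/\log n}+\widetilde\phi(\cdot-p),$$

$$f_0=f_{0,n}=(1-2Nw)f_b+[\gamma_0]+V-V'',\qquad f_1=(1-2Nw)f_b+[\gamma].$$

Interpolation between integer orders shows that $[\gamma_0]+V-V''$ has squared $H^s$ norm $\lesssim Nw^2\delta^{-2s-1}\le A^2/\Lambda$. This norm tends to zero, and so does the sup norm. Hence $f_0\in\mathcal S_s$ for large $n$.

The proof of Theorem 3(i) applies uniformly in $n$ and gives error at least $ch_*^{5/2}$ for $h\ge h_*$. It remains to prove the bound $h_*^{5/2}n^{-o(1)}$ for $h\le h_*$. None of the events used below depends on $h$.

Let $f_2$ be $f_1$ with $f_b$ replaced by its approximant from Theorem 1, using floor $h_*$, $r=\delta^{1/2}$, $\pi_{\min}=2/n$ and a large smoothness index. Then $f_2$ has at most $3N$ components and is admissible for every $h\le h_*$.

Write $g_i=g_{f_i}$. By (1), $g_0=g_1+V+U$ with $U=f_\varepsilon*[\gamma_0-\gamma]$. The potential of $[\gamma_0-\gamma]$ is $O(w\delta/\log n)$ within $\delta/\log n$ of a site and is negligible elsewhere, with Gaussian tails. Using (2) and $nh_*^9=\delta^{s-7/2}$, we obtain

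$$\|U\|_\infty\le Cw\delta,\qquad n\!\int U^2e^{|y|}=o(NA^2),\qquad n\!\int(g_1-g_2)^2e^{|y|}\le Nn^{-c}.\tag{8}$$

*Step 2: the fit is close to $f_1$ at most sites.* At site $j$, let

$$\Delta_j(u)=\frac{(\widehat g-g_1)(x_j+\delta u)}{w\delta},\qquad \nu_j(u)=\frac{\delta}{w}\,\widehat f_h(x_j+\delta u).$$

Let $\|\Delta_j\|$ be the $L^2$ norm on the window. Weights, locations and scales now refer to $\nu_j$. Let $K_j$ count the components of size at most $\Lambda$, so that $\sum_jK_j$ is at most the selected order $\widehat K$. On the window, up to a negligible term,

$$\Delta_j''=\delta^2\Delta_j-(\nu_j-c_n-\gamma),\tag{9}$$

where the constant $c_n=O(\delta/w)$ is the rescaled background.

Call the site *sparse* if $K_j\le K_*$. At a sparse site, Lemma S5 gives

$$\nu_j-c_n=\nu_j^{\mathrm{in}}+F_j,\qquad \sup_{|u|\le2\log n}|F_j|\le\frac{1+\|\Delta_j\|}{\log n},\tag{10}$$

where $\nu_j^{\mathrm{in}}$ is a sum of at most $K_j$ fitted components. We have $\int W\nu_j^{\mathrm{in}}\ge0$ and $d\int W\gamma=o(1)$. Hence (9) yields

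$$d\int W''\Delta_j\le o(1)(1+\|\Delta_j\|)\quad\text{at sparse sites.}\tag{11}$$

At any other site, the left side is at most
$$Cd\|\Delta_j\|\le Cd^{-1/2}(\|\Delta_j\|^2+K_j).$$

Apply Lemma S1(a) with reference density $g_2$. Put $\varrho=(\widehat g/g_2)^{1/2}-1$ and $H=d_{\mathrm H}(\widehat g,g_2)$. Comparing the fit with $f_2$ gives

$$nH^2+\tfrac12\lambda_n\widehat K\le3\lambda_nN+2n\int(U+g_1-g_2)\varrho+2n\int V\varrho.$$

By (8) and Cauchy–Schwarz, the middle term is $o(nH^2+NA^2)$. For the last term, use $2\varrho=(\widehat g-g_2)/g_2-\varrho^2$, the bound $\sup|V/g_2|=o(1)$, and (1) and (8). This gives

$$2n\int V\varrho=A^2\sum_j\frac{d}{g_2(x_j)}\Bigl\{\int W''\Delta_j+O(\delta\|\Delta_j\|)\Bigr\}+o(nH^2+N).$$

Moreover, $A^2\sum_j\|\Delta_j\|^2\le n\|\widehat g-g_1\|_2^2\le4nH^2+o(N)$. The bounds for the two kinds of site now give

$$nH^2+A^2\sum_j\|\Delta_j\|^2+\lambda_n\sum_jK_j\le C\lambda_nN\tag{12}$$

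for large $n$, with $C$ independent of $\kappa$. At least half the sites are therefore *good*, meaning that $K_j\le2C$ and $\|\Delta_j\|^2\le2C\kappa$.

Equations (8) and (12) also give $\|\widehat g-g_0\|_1=O(d\,w\delta\Lambda^{-1/2})$. By Lemma S1(c),

$$|D(x)-1|\le o(w\delta)\,e^{|x|}.\tag{13}$$

*Step 3: two components at a good site.* Test (9) against translates of a fixed bump and use (10). This shows that $\nu_j^{\mathrm{in}}$ has bounded mass on unit intervals within $|u|\le\frac32\log n$. Thus $\Delta_j''$ is locally bounded in $L^1$, and $|\Delta_j|\le C$ for $|u|\le\log n$. With (8),

$$(g_0-\widehat g)(x_j+\delta u)=w\delta\{d\,W''(u)+O(1)\},\qquad |u|\le\log n.\tag{14}$$

Consider any sequence of good sites along which $\kappa\to0$ and $n\to\infty$. By (9) and (10), $\nu_j^{\mathrm{in}}$ converges vaguely to the unit mass at $0$, and $\nu_j^{\mathrm{in}}(\cdot+p)$ converges vaguely to $\phi_1$. The number of components is bounded, so each converges vaguely along a subsequence, and at least one has a nonzero limit.

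Multiples of Gaussians with a nonzero finite vague limit have bounded locations and scales. Otherwise the limit would have a monotone density on $\mathbb R$. Their parameters therefore converge along a subsequence. The limiting scale is zero in the first case and positive in the second.

Arguing by contradiction, we obtain constants $0<c_1<1<C_1$ with the following property. For $\kappa$ sufficiently small and $n$ large, every good site has components $(\pi,\mu,\sigma)$ and $(\pi',\mu',\sigma')$ with

$$\pi,\pi',\sigma'\in[c_1,C_1],\qquad |\mu'-p|\le C_1,\qquad |\mu|+\sigma\le c_1^2/(4C_1).$$

Fix such a $\kappa$.

*Step 4: the first component is very narrow.* We first define a property of the data near a site. For dyadic $\eta\in[\bar h\log n,1]$ and $z\in4\eta\mathbb Z\cap[-1,1]$, put

$$\xi_{\eta,z}=(\zeta_{\delta\eta}*\phi_{h_*})(\cdot-x_j-\delta z),\qquad Z_{\eta,z}=\frac{(\mathbb P_n-\mathbb P_0)\bigl(\xi_{\eta,z}\mathbf 1\{|u-z|<2\eta\}\bigr)}{w\delta}.$$

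Let $u_i=(Y_i-x_j)/\delta$ and $M=\lceil12p\rceil$. Let $w\delta^2\alpha(u)$ be the $(\mathbb P_n-\mathbb P_0)$-measure of the interval between $x_j$ and $x_j+\delta u$. Call the site *regular* if:

- (a) $\sum_i(1+|u_i|)^{-2}\le n\delta p$;
- (b) $\int e^{-|u-p|}|\alpha(u)|\,du\le1$;
- (c) for no $\eta$ do $M$ consecutive values of $z$ all have $Z_{\eta,z}\in[-2d,-d/2]$.

By Lemma S6 and Markov's inequality, all but $o_p(N)$ sites are regular. We claim that $\sigma\le\bar h\log^2n$ at every site that is both good and regular.

Suppose not, and put $\tau^2=\sigma^2-\bar h^2$ and $\beta=\pi/\pi'$. For real $t$, let $f^t$ be the fit with the two components replaced by

$$(\pi,\ \mu+t,\ \bar h)\qquad\text{and}\qquad\bigl(\pi',\ \mu'-\beta t,\ (\sigma'^2-\beta^2\tau^2)^{1/2}\bigr).$$

The second scale is at least $c_1/2$. Let $E$ denote averaging over $t\sim N(0,\tau^2)$. Then $Ef^t=\widehat f_h$ exactly. With $g^t=g_{f^t}$, it follows that

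$$\mathcal L(t)=\sum_i\{g^t(Y_i)/\widehat g(Y_i)-1\}\quad\text{satisfies}\quad E\mathcal L=0.$$

The derivative $\partial_tg^t$ is $w\delta\pi$ times a difference of two Gaussian averages of $f_\varepsilon'$. Compare each average with $f_\varepsilon'(y-x_j)$, using

$$|f_\varepsilon'(\delta u-\delta v)-f_\varepsilon'(\delta u)|\le e^{\delta|v|-\delta|u|}(1+|v|)\{\delta+(1+|u|)^{-1}\}.$$

Integrating in $t$ and using $\widehat g=Eg^t$ gives

$$|g^t/\widehat g-1|\le Cw\delta p\,(|t|+\tau)e^{|t|}\{\delta+(1+|u|)^{-1}\}.$$

For $|t|\le(\log n)^{2/3}$, this bound is $o(1)$, and $f^t$ is admissible with the same order as the fit. Optimality, the inequality $\log(1+x)\ge x-x^2$ for small $x$, and (a) imply

$$\mathcal L(t)\le CA^2p^3(|t|+\tau)^2e^{2|t|}.$$

Larger values of $|t|$ contribute negligibly to $E|\mathcal L|$. Since $E\mathcal L=0$, the one-sided bound yields

$$E|\mathcal L|\le CA^2p^3\tau^2.\tag{15}$$

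Choose a dyadic $\eta\in[\tau/(8M),\tau/(4M)]$, so that $\eta\ge\bar h\log n$. There are $M$ consecutive grid points $z$ with $[z-\eta,z+\eta]\subset[\mu-\tau,\mu+\tau]$. For each of them, two integrations by parts and (15) give

$$\Bigl|\int\zeta_\eta(\mu+t-z)\,\mathcal L''(t)\,dt\Bigr|\le C\eta^{-3}\tau\,E|\mathcal L|\le CA^2p^6.\tag{16}$$

By (1), the integral equals $-nw\delta^2\pi\{J(\xi_{\eta,z})+\beta J(\xi^\dagger)\}$. In the coordinate $u$, the density $\xi^\dagger$ is a mixture of Gaussians with scale in $[c_1/2,C_1]$ and centers within $C_1+1$ of $p$.

We evaluate both terms by (3). Let $\xi$ be either density and let $x_\xi$ be its mean. The function $\xi\{1/\widehat g-1/\widehat g(x_\xi)\}$ has total variation $O(1)$. In the first term of (3) we may therefore replace $\widehat g$ by $\widehat g(x_\xi)$, at cost $O\{(\log n/n)^{1/2}\}=o(w\delta)$. For $\xi^\dagger$, that term is then $O(w\delta)$ by (b) and integration by parts.

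The other two terms of (3) are given by (13) and (14). Here $W''=1$ on all but a negligible part of $\xi_{\eta,z}$, whereas $\xi^\dagger$ has mass $O(e^{-cp^2})$ on the support of $W$. Hence

$$\frac{J(\xi_{\eta,z})}{w\delta}=\frac{\{1+o(1)\}Z_{\eta,z}+d}{\widehat g(x_j)}+O(1),\qquad \frac{J(\xi^\dagger)}{w\delta}=O(1).$$

Now (16) gives $|\{1+o(1)\}Z_{\eta,z}+d|\le Cp^6=o(d)$ at $M$ consecutive grid points. This contradicts (c) and proves the claim.

*Step 5: conclusion.* At least $N/3$ sites are good and regular. At each of them, (10) shows that on $|u-\mu|\le\sigma$,

$$\frac\delta w(\widehat f_h-f_0)\ge\frac c\sigma-(\log n)^C\ge\frac c{2\sigma}.$$

Therefore

$$\|\widehat f_h-f_0\|_{L^2[-1,1]}^2\ge\frac{cNw^2}{h_*\log^2n}=\frac{\delta^{2s+1}}{h_*}\,n^{-o(1)}=h_*^5n^{-o(1)}.$$

The quantity $w\delta$ is smaller than $h_*^{5/2}$ by a power of $n$. By (13), the same bound holds for the posterior reconstruction. Finally, $h_*^{5/2}=n^{-5(2s+1)/\{12(2s+5)\}}$. ∎

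## B. Technical bounds

**Lemma S1 (Likelihood bounds).** *Let Assumption 1 hold, and let $g_*$ and $f^\circ$ be deterministic, with $g_*$ a positive density. With probability $1-O(1/n)$:*

*(a) Every $K$-component sieve mixture $f$, with any floor, satisfies*
$$\sum_i\log\frac{g_f}{g_*}(Y_i)\le2n\int g_0\bigl\{(g_f/g_*)^{1/2}-1\bigr\}+CK\log n.$$

*(b) For every floor at which $f^\circ$ is an admissible mixture of order $K^\circ$,*
$$nd_{\mathrm H}^2(\widehat g,g_0)\le n\chi^2(g_0,g_{f^\circ})+\lambda_nK^\circ+\log n.$$

*(c) The Kolmogorov distance between $\mathbb P_n$ and $\mathbb P_0$ is at most $(\log n/n)^{1/2}$, and every density $f$ satisfies*
$$|D_f(x)-1|\le\frac{\|g_f-g_0\|_1+(\log n/n)^{1/2}}{g_f(x)}.$$

*Proof.* The logarithm of an observed component is Lipschitz in $(\mu,\sigma)$, uniformly in $y$ and in $0\le\sigma\le\bar\sigma$. The ratio of two observed components is at most $Ce^{2M_n}\le n^C$. A grid with at most $e^{CK\log n}$ points therefore approximates every $\log g_f$ of order $K$ uniformly within $1/n$.

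At a grid point $g$, Markov's inequality gives
$$\tfrac12\sum_i\log(g/g_*)(Y_i)\le n\log\int g_0(g/g_*)^{1/2}+x$$
except with probability $e^{-x}$. Take a union bound over grid points and orders, pass from the grid to $f$, and use $\log z\le z-1$. This proves (a).

The product $\prod_i(g_0/g_{f^\circ})(Y_i)$ has mean $\{1+\chi^2(g_0,g_{f^\circ})\}^n$. Hence $\ell_n(f_0)-\ell_n(f^\circ)\le n\chi^2(g_0,g_{f^\circ})+\log n$ except with probability $1/n$. Combine this with optimality and (a) for $g_*=g_0$ to obtain (b).

The first part of (c) is the Dvoretzky–Kiefer–Wolfowitz inequality. By (1), the function $y\mapsto f_\varepsilon(y-x)/g_f(y)$ is unimodal with maximum $1/\{2g_f(x)\}$. Its integral against $g_f$ is one. Integration by parts gives the second part. ∎

**Lemma S2 (Powers as positive mixtures).** *Let $m\in\{1,2\}$, $h\le\eta\le1$ and $b=\log(1/h)$. There is a function $\omega_m$ with $0\le\omega_m(u)\le\min(|u|^m,Cb^3)$ that equals $|u|^m$ for $\eta/2\le|u|\le3$. Uniformly on $\mathbb R$, it differs negligibly from a positive combination of $O(b^4)$ Gaussians with scales at least $\eta/(3b)$.*

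*Proof.* Let $\psi(z)=\phi_1(z-b)\mathbf 1\{|z-b|\le b/2\}$ and $c_b=\int\psi(z)z^{-m-1}dz\asymp b^{-m-1}$. Define

$$\omega_m(u)=c_b^{-1}\int_{\eta/(3b)}^1\sigma^{m-1}\psi(|u|/\sigma)\,d\sigma.$$

With the range $(0,\infty)$ this expression equals $|u|^m$, and only $2|u|/(3b)\le\sigma\le2|u|/b$ contributes. This gives the pointwise claims.

Replacing $\psi(|u|/\sigma)$ by $\phi_1(u/\sigma-b)+\phi_1(u/\sigma+b)$ has negligible effect. As a function of $v=\log\sigma$, the new integrand is analytic for $|\operatorname{Im}v|\le1/b$. It is bounded near the range of integration, uniformly in $u$, because
$$\operatorname{Re}(ze^{i\vartheta}\pm b)^2\ge-b^2\sin^2\vartheta/\cos2\vartheta\qquad\text{for real }z.$$

Divide the range of $v$ into $O(b^2)$ intervals of length at most $1/b$. On each, Gauss–Legendre quadrature with $\lceil b^2\rceil$ nodes has positive weights and error $O(2^{-b^2})$. ∎

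**Lemma S3 (Summation over near-zeros).** *In the notation of Section A.1:*

*(a) $\sum_jr\epsilon_j^2\lesssim r^{2s}$ and $\sum_jre_j^2\lesssim r^{2\bar s}$.*

*(b) For fixed $C_0$, the sum of $F''(x_j)^2$ over the indices with $|F(x_j)|\le C_0r^2|F''(x_j)|$ is $\lesssim r^{2\bar s-5}$.*

*Proof.* For $G\in H^1$,
$$\sum_jr\sup_{I_j}G^2\lesssim\|G\|_2^2+r\|G\|_2\|G'\|_2.$$
For $G=r^iF^{(i)}$ the right side is $O(r^{2\min(i,s)})$. For the piece of $f_0-F$ at frequencies of order $2^k\ge1/r$, its square root is $O\{(r2^k)^{1/2}2^{-ks}\}$. These terms sum to $O(r^s)$ because $s>1/2$. This proves (a).

For (b), fix a level $a>0$. Consider the connected components of $\{|F''|>a/2\}$ on which $|F''|$ exceeds $a$ somewhere. We count them by the argument behind the classical embedding of $B^{1/2}_{2,1}$ into functions of bounded quadratic variation.

Split $F''$ into $k_0=O(b)$ dyadic frequency pieces $G_k$. On each such component, some $G_k$ changes by at least $a/(2k_0)$, so that $\int|G_kG_k'|\ge a^2/(16k_0^2)$ there. The number of components is thus

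$$\lesssim a^{-2}\sum_k\|G_k\|_2\|G_k'\|_2\le Ca^{-2}\|F\|_{H^{5/2}}^2\le Ca^{-2}r^{2\bar s-5}.$$

On each component, $F$ is convex or concave with $|F''|>a/2$. The set where $|F|\le2C_0ar^2$ therefore consists of at most two intervals of length $O(r)$, and it contains $O(b^2)$ grid points.

Hence the indices with $a<|F''(x_j)|\le2a$ contribute $\lesssim r^{2\bar s-5}$. There are $O(b)$ dyadic levels between $r$ and $\|F''\|_\infty\le Cr^{-3}$. The indices with $|F''(x_j)|\le r$ contribute $\lesssim r$. ∎

**Lemma S4 (Obstruction at a double zero).** *Suppose that $f_0(x)\sim c_0x^2$ at $0$, with $c_0>0$. There are $c,r_0>0$ with the following property. Let $r\le r_0$, let $f\ge0$, and let $m_i$ be the mass of $f$ on $[ir-r/10,\,ir+r/10]$. If $m_1\le2(m_0m_2)^{1/2}+r^4$, then $\|f-f_0\|_{L^2[-r,3r]}\ge cr^{5/2}$.*

*Proof.* Divided by $c_0r^3/5$, the three masses of $f_0$ tend to $1/300$, $1+1/300$ and $4+1/300$. These limits violate the inequality by a fixed margin. One of the masses of $f$ must therefore differ from that of $f_0$ by at least $cr^3$. Apply Cauchy–Schwarz. ∎

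**Lemma S5 (Few components cannot form a dip).** *At every sparse site of Section A.4, the decomposition (10) holds for large $n$.*

*Proof.* Let $L=(\log n)^4$. One of the intervals $(L^i,L^{i+1}]$, $1\le i\le K_*+1$, contains no component size. Write it as $(a,aL]$, and put $S=aL/8$. Let $\nu_j^{\mathrm{in}}$ be the sum of the components of size at most $a$, and let $F_j=\nu_j-c_n-\nu_j^{\mathrm{in}}$.

A Gaussian density of size greater than $aL$ is bounded by a constant on the complex disc $|z|\le2S$. Indeed, either $\sigma>8S$, or $|\mu|>8S$ and $\operatorname{Re}(z-\mu)^2\ge\mu^2/2$. Thus $|F_j|\le C/w\le n$ on this disc. Its Taylor polynomial $P$ of degree $q=\lceil3\log n\rceil$ has error $O(1/n)$ on $[-S,S]$.

On $I=[a\log n,S]$, both $\nu_j^{\mathrm{in}}$ and $\gamma$ are negligible. There, (9) reads $\Delta_j''=-P+\delta^2\Delta_j+O(1/n)$. Integrate twice and use $S=n^{o(1)}$. This gives a polynomial $Q$ with $Q''=-P$ and $\|Q\|_{L^2(I)}\le2\|\Delta_j\|+1$. The inequalities of Nikolskii and Markov yield

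$$\sup_I|P|\le Cq^5S^{-5/2}(1+\|\Delta_j\|).$$

Extending $I$ to the left by $2a\log n=o(S/q^2)$ increases this bound by at most a constant factor, by the extremal property of Chebyshev polynomials. Since $S\ge(\log n)^8/8$, (10) follows. ∎

**Lemma S6 (Regular sites).** *Each site of Section A.4 is regular with probability $1-o(1)$, uniformly in $j$.*

*Proof.* The left sides of (a) and (b) have expectations $O(n\delta)$ and $O(\sqrt p/A)$. Markov's inequality handles both.

Condition (c) involves only the observations with $|u|\le3$, a set of probability $O(\delta)$. The total variation distance between the Binomial$(n,\theta)$ and Poisson$(n\theta)$ laws is at most $\theta$ (Barbour and Hall, 1984). At cost $O(\delta)$, we may therefore replace these observations by a Poisson process of intensity $ng_0$.

For fixed $\eta$, the variables $Z_{\eta,z}$ are then independent and centered, with variance of order $1/(A^2\eta)$. Their Berry–Esseen error is $O\{(n\delta\eta)^{-1/2}\}=o(\eta^{1/4})$. Hence each lies in $[-2d,-d/2]$ with probability at most $0.6$.

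If $\eta\le(\log n)^{-5}$, this probability is also at most $CdA\sqrt\eta+o(\eta^{1/4})\le\eta^{1/4}$. A union bound over the $O(1/\eta)$ runs at each scale gives

$$C(\log n)^5\,0.6^M+C\sum_{\eta\le(\log n)^{-5}}\eta^{M/4-1}=o(1),$$

because $M\ge12\log\log n$. ∎
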